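\documentclass[pra,onecolumn,aps,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}
\title{Axiomatic characterization of the relative entropy and free energy\\ of quantum channels with full-rank reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the quantum relative entropy has exactly one extension to pairs of finite-dimensional quantum channels, the second having a full-rank Choi operator, that is additive under tensor products and monotone under superchannels. This extension is the regularized channel relative entropy. The four axioms of Wilming, Gallego and Eisert therefore determine it up to a factor, even if continuity and super-additivity are required for states only. The sandwiched R\'enyi divergences of order $\alpha>1$ extend uniquely in the same sense. The rank assumption can be exchanged for lower semi-continuity, but it cannot simply be dropped. The proof shows that both channels can be run exactly on one processor which returns a residual program, at a net cost arbitrarily close to their regularized relative entropy. As an application, we obtain a single-shot second law for channels with full-rank equilibrium processes: if a catalyst may build up internal correlations, every transition to a full-rank channel of strictly lower free energy can be realized without error.
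\end{abstract}

\maketitle

\section{Introduction}

The relative entropy $S(\rho\|\sigma)=\tr(\rho\log\rho-\rho\log\sigma)$ measures how well two quantum states can be told apart. Two quantum channels $\N,\M$ from $A$ to $B$ can be compared by probing them with a common input. This leads to the \emph{regularized channel relative entropy}
\begin{equation}\label{eq:reg}
S^\infty(\N\|\M)=\sup_{n,\psi}\frac1n\,S\big(\N^{\otimes n}(\psi)\,\big\|\,\M^{\otimes n}(\psi)\big),
\end{equation}
where $\psi$ is a state of $n$ inputs and an arbitrary reference system. It is the optimal error exponent in asymmetric channel discrimination \cite{WangWilde,FFRS}. The regularization is needed \cite{FFRS}, and for almost all pairs no finite $n$ attains the supremum \cite{XuFang}.

For states, the special role of $S$ has an axiomatic explanation. Using a theorem of Matsumoto \cite{Matsumoto}, Wilming, Gallego and Eisert \cite{WGE} derived $S$ from four axioms, none of which involves a limit of many copies. (See Refs.~\cite{Longo,GourPrinciple} for recent characterizations on states.) For channels, much less is known. Gour \cite{Gour21} proved that the Kullback--Leibler divergence has a unique additive extension to classical channels, and that the max-relative entropy extends uniquely to quantum channels. He also proved that $S^\infty$ is the \emph{smallest} additive and monotone extension of $S$. To our knowledge, it has remained open whether there are larger ones.

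In this work we settle this question. All systems are finite-dimensional and logarithms are natural. We say that a channel has \emph{full rank} if its Choi operator $J_\M=\sum_{i,j}|i\rangle\langle j|\otimes\M(|i\rangle\langle j|)$ is invertible. States are regarded as channels with one-dimensional input. A \emph{superchannel} is a map $\Theta(\N)=\mc D\circ(\N\otimes\mathrm{id})\circ\mc E$, where $\mc E,\mc D$ are channels \cite{CDP}. Consider a real-valued function $f$ on pairs of channels whose second member has full rank, and the following properties:
\begin{enumerate}
\item\label{p:cont} \emph{Continuity on states}: $f(\rho,\sigma)$ is continuous in the state $\rho$.
\item\label{p:dpi} \emph{Data-processing inequality}: If $\Theta$ is a superchannel and $\Theta(\M)$ has full rank, then
\begin{equation}
f(\Theta(\N),\Theta(\M))\le f(\N,\M).
\end{equation}
\item\label{p:add} \emph{Additivity}:
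\begin{equation}
f(\N_1\otimes\N_2,\M_1\otimes\M_2)=f(\N_1,\M_1)+f(\N_2,\M_2).
\end{equation}
\item\label{p:sup} \emph{Super-additivity on states}: If the state $\rho_{12}$ has marginals $\rho_1,\rho_2$, then
\begin{equation}
f(\rho_{12},\sigma_1\otimes\sigma_2)\ge f(\rho_1,\sigma_1)+f(\rho_2,\sigma_2).
\end{equation}
\end{enumerate}
We will show that these force $f$ to be a multiple of $S^\infty$. Thus the entangled inputs and the regularization in Eq.~\eqref{eq:reg} both follow from the axioms.

The difficulty lies in the upper bound on $f$. Matsumoto's argument uses approximate conversions of many copies. These are of no direct use here, since we assume no continuity on channels, and the corresponding equipartition property can even fail for singular $\M$ \cite{GourAEP}. One might instead simulate the two channels exactly from a pair of program states \cite{NielsenChuang,WBHK}. We will see that this can cost strictly more than $S^\infty$, even asymptotically. Our main technical result is that, for full-rank $\M$, the gap closes if the processor hands back a residual program whose relative entropy is refunded. The construction uses the recent proof that the regularized R\'enyi divergences of channels are continuous at order one \cite{WangYang,GJL,SchmittSutter,ZhuWang}.

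As in Ref.~\cite{WGE}, uniqueness has a thermodynamic counterpart. For channels with a full-rank equilibrium process, we show that $\beta^{-1}S^\infty$ plays the role of the free energy. It gives the minimal work needed to convert one use of a channel into one use of another, and it governs the marginal-catalytic transitions to full-rank channels.

\section{Axiomatic derivation of the channel relative entropy}

Our main result is the following.

\begin{theorem}[Uniqueness theorem for channels]\label{thm:main}
Let $f$ be a real-valued function on pairs of finite-dimensional channels with common input and output, the second of which has full rank. Then $f$ has Properties \ref{p:cont}--\ref{p:sup} if and only if $f=C\,S^\infty$ for a constant $C\ge0$.
\end{theorem}

We take the case of states from Ref.~\cite[Theorem 1]{WGE}, including $C=0$ to account for the zero function.

\begin{theorem}[Wilming, Gallego, Eisert]\label{thm:wge}
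A real-valued function on pairs of states with full-rank second argument that has Properties \ref{p:cont}--\ref{p:sup} equals $C\,S$ for some $C\ge0$.
\end{theorem}

The step from states to channels works equally for the sandwiched R\'enyi divergences
\begin{equation}\label{eq:renyi}
S_\alpha(\rho\|\sigma)=\frac1\theta\log\big\|\sigma^{-\theta/2}\rho\,\sigma^{-\theta/2}\big\|_\alpha,\qquad\theta=1-\frac1\alpha,
\end{equation}
where $\|\cdot\|_\alpha$ is the Schatten norm and $\alpha>1$. We set $S_1=S$. These functions are additive, lower semi-continuous and monotone under channels \cite{Tomamichel}. We define $S_\alpha^\infty$ as in Eq.~\eqref{eq:reg}. By lower semi-continuity, the supremum there can be restricted to full-rank $\psi$.

\begin{definition}[Program]
A \emph{program} for $(\N,\M)$ consists of a channel $\mc P$ from $A\otimes Q$ to $B\otimes Q'$, states $\rho,\sigma$ on $Q$ and states $\rho',\sigma'$ on $Q'$, with $\sigma,\sigma'$ of full rank, such that for all operators $X$ on $A$
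\begin{equation}\label{eq:program}
\mc P(X\otimes\rho)=\N(X)\otimes\rho',\qquad\mc P(X\otimes\sigma)=\M(X)\otimes\sigma'.
\end{equation}
Its \emph{$\alpha$-cost} is $S_\alpha(\rho\|\sigma)-S_\alpha(\rho'\|\sigma')$.
\end{definition}

Both channels are reproduced exactly. The residual program is independent of the input and uncorrelated with the output.

\begin{theorem}[Programming theorem]\label{thm:prog}
Let $\M$ have full rank and $1\le\alpha<\infty$. Then $S_\alpha^\infty(\N\|\M)$ is the infimum of the $\alpha$-costs of all programs for $(\N,\M)$.
\end{theorem}

We first draw the consequences, and give the proof in Section~\ref{sec:construction}.

\begin{theorem}[Unique additive extension]\label{thm:ext}
Let $1\le\alpha<\infty$ and $C\ge0$. Let $f$ be defined on pairs of channels with full-rank second argument and have Properties \ref{p:dpi} and \ref{p:add}. If $f=C\,S_\alpha$ on states, then $f=C\,S_\alpha^\infty$.
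\end{theorem}
\begin{proof}
The lower bound is that of Ref.~\cite{Gour21}. Evaluation on a full-rank state $\psi$ is a superchannel, and $\M^{\otimes n}(\psi)$ has full rank. Therefore
\begin{equation}
n f(\N,\M)=f(\N^{\otimes n},\M^{\otimes n})\ge C\,S_\alpha\big(\N^{\otimes n}(\psi)\|\M^{\otimes n}(\psi)\big).
\end{equation}
For the upper bound, take any program. The map $\rho\mapsto\mc P(\,\cdot\otimes\rho)$ is a superchannel from states to channels. Hence
\begin{equation}
f(\N,\M)+C\,S_\alpha(\rho'\|\sigma')=f(\N\otimes\rho',\M\otimes\sigma')\le C\,S_\alpha(\rho\|\sigma).
\end{equation}
By Theorem~\ref{thm:prog}, the two bounds meet.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $f$ has the four properties, apply Theorems~\ref{thm:wge} and \ref{thm:ext}. Conversely, $S^\infty$ equals $S$ on states, so it has Properties \ref{p:cont} and \ref{p:sup}. It has Property \ref{p:dpi}, because a pre-processing can be absorbed into $\psi$ and a post-processing cannot increase $S$. For Property \ref{p:add}, product inputs give ``$\ge$'' and products of programs give ``$\le$''.
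\end{proof}

\begin{corollary}[Arbitrary rank]\label{cor:lsc}
Let $f$ be defined on all pairs of channels with common input and output, with values in $[0,\infty]$. Suppose it is additive, monotone under superchannels and jointly lower semi-continuous. If $f=S_\alpha$ on states, with $1\le\alpha<\infty$, then $f=S_\alpha^\infty$ on all pairs.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:ext} gives the claim when $\M$ has full rank. Let $\Theta_\epsilon$ replace the output by the maximally mixed state with probability $\epsilon$, so that $\Theta_\epsilon(\M)$ has full rank. Monotonicity and lower semi-continuity imply $f(\N,\M)=\lim_{\epsilon\to0}f(\Theta_\epsilon(\N),\Theta_\epsilon(\M))$. The same holds for $S_\alpha^\infty$, which is monotone and a supremum of lower semi-continuous functions.
\end{proof}

The next statement, proved in Appendix~\ref{app:sharp}, shows that the main assumptions are needed.

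\begin{proposition}[Limits of uniqueness]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[i)] Theorem~\ref{thm:main} fails if additivity is required only for tensor powers of a single pair.
\item[ii)] Theorem~\ref{thm:prog} fails at $\alpha=1$ if $Q'$ is required to be trivial, even for the asymptotic cost per copy.
\item[iii)] Theorem~\ref{thm:ext} fails for $S_{1/2}(\rho\|\sigma)=-2\log\|\sqrt\rho\sqrt\sigma\|_1$.
\item[iv)] Corollary~\ref{cor:lsc} fails at $\alpha=1$ without lower semi-continuity.
\end{enumerate}
\end{proposition}

\subsection{Construction of the programs}\label{sec:construction}

We write $\Phi\le\Psi$ if $\Psi-\Phi$ is completely positive. Fix a Stinespring isometry $V:A\to B\otimes E$ of $\N$. For any operator $X:A\to B\otimes E$, define $\hat X:E\to A\otimes B$ by $\langle a,b|\hat X|e\rangle=\langle b,e|X|a\rangle$. Then $\hat X\hat X^\dagger$ is the Choi operator of $\tr_E(X\cdot X^\dagger)$. Besides the operator norm $\|X\|$, we use the norm
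\begin{equation}
\|X\|_\M:=\big\|J_\M^{-1/2}\hat X\big\|.
\end{equation}
Its square is the least $\lambda$ with $\tr_E(X\cdot X^\dagger)\le\lambda\M$. For $n$ copies, the same symbol refers to $\M^{\otimes n}$. Put $\kappa^2=\|J_\M^{-1}\|\dim A\ge1$. The Choi operator of a completely positive, trace non-increasing map has trace at most $\dim A$, so every such map is $\le\kappa^2\M$. It follows that
\begin{equation}\label{eq:norms}
\|X\|\le\|X\|_\M\le\kappa\|X\|.
\end{equation}

The first lemma turns a polynomial into a program. The program space is an energy ladder, coupled to the system through shift operators as in Ref.~\cite{Aberg}. We prepare it with geometrically decaying amplitudes, so that the shifts act as scalars. The coupling may fail, but it does so with a probability that does not depend on the input. After a failure, the input can therefore be recovered and $\N$ can still be applied. Below, $h$ is the binary entropy.

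\begin{lemma}[Ladder programs]\label{lem:ladder}
Let $\theta,s,q\in(0,1)$ and $\lambda>0$. Let $G(z)=\sum_{k=0}^DG_kz^k$, with $G_k:A\to B\otimes E$, satisfy
\begin{equation}\label{eq:G}
\max_{|z|=1}\|G(z)\|\le1,\qquad\max_{|z|=s}\|G(z)\|_\M^2\le\lambda,\qquad G(s^\theta)=\sqrt q\,V.
\end{equation}
Put $r=\log\lambda-\theta^{-1}\log q$ and $\mu=\kappa^2/(1-s^2)$. Then for $\alpha=1/(1-\theta)$ the infimum of the $\alpha$-costs of programs for $(\N,\M)$ is at most $r$. The infimum of the $1$-costs is at most
\begin{equation}\label{eq:cost}
r+h(q)+(1-q)\log(\mu/\lambda).
\end{equation}
\end{lemma}
\begin{proof}
Let $x=s^\theta$. On $\mc H_L=\mathrm{span}\{\ket0,\dots,\ket L\}$ define
\begin{equation}
\nu_L=\sum_{j=0}^Lx^{2j},\qquad\ket{g_L}=\nu_L^{-1/2}\sum_{j=0}^Lx^j\ket j,\qquad\omega_L=\sum_{j=0}^Ls^{2j}\proj j.
\end{equation}
Fix $L$ and take $Q=\mc H_{L+D}\oplus\mathbb C\ket*$ and $Q'=\mc H_L\oplus\mathbb C\ket*$. For $0\le k\le D$, the shifts $T_k=\sum_{j=0}^L|j\rangle\langle j+k|$ from $\mc H_{L+D}$ to $\mc H_L$ obey
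\begin{equation}\label{eq:shift}
T_k\ket{g_{L+D}}=x^k\sqrt{\nu_L/\nu_{L+D}}\,\ket{g_L},\qquad T_k\,\omega_{L+D}^{1/2}=s^k\omega_L^{1/2}\,T_k.
\end{equation}
They are obtained from the powers of the bilateral shift, a unitary, by restricting to fixed sets of rows and columns. Hence, for any matrices $H_k$,
\begin{equation}\label{eq:toeplitz}
\Big\|\sum_kH_k\otimes T_k\Big\|\le\max_{|z|=1}\Big\|\sum_kH_kz^k\Big\|.
\end{equation}

\emph{Success.} Let $Y=\sum_kG_k\otimes T_k$ and $\mc Y=\tr_E(Y\cdot Y^\dagger)$. By Eq.~\eqref{eq:toeplitz}, $Y$ is a contraction. By Eq.~\eqref{eq:shift}, for every $\ket\xi\in A$,
\begin{equation}\label{eq:success}
Y(\ket\xi\otimes\ket{g_{L+D}})=\sqrt p\;V\ket\xi\otimes\ket{g_L},\qquad p:=q\,\nu_L/\nu_{L+D}<1.
\end{equation}
The Choi operator of $\mc Y(\,\cdot\otimes\omega_{L+D})$ is $KK^\dagger$, where
\begin{equation}
K=\sum_k\hat G_k\otimes T_k\,\omega_{L+D}^{1/2}=(J_\M\otimes\omega_L)^{1/2}\sum_ks^kJ_\M^{-1/2}\hat G_k\otimes T_k.
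\end{equation}
The last sum has norm at most $\sqrt\lambda$, by Eqs.~\eqref{eq:G} and \eqref{eq:toeplitz}. Thus $\mc Y(\,\cdot\otimes\omega_{L+D})\le\lambda\,\M\otimes\omega_L$.

\emph{Failure.} Let $Z=(\one-Y^\dagger Y)^{1/2}$. By Eq.~\eqref{eq:success}, the map $\ket\xi\mapsto(1-p)^{-1/2}Z(\ket\xi\otimes\ket{g_{L+D}})$ is an isometry. Choose a channel $\mc R$ from $A\otimes\mc H_{L+D}$ to $A$ that reverses it, and put $\mc F=\N\circ\mc R(Z\cdot Z)$. Then $\mc P_0=\mc Y+\mc F\otimes\proj*$ is a channel from $A\otimes\mc H_{L+D}$ to $B\otimes Q'$. It satisfies $\mc P_0(\,\cdot\otimes\rho)=\N\otimes\rho'$ for
\begin{equation}
\rho=\proj{g_{L+D}},\qquad\rho'=p\proj{g_L}+(1-p)\proj*.
\end{equation}
Since $\mc F$ is trace non-increasing and $\tr\omega_{L+D}<1/(1-s^2)$, we have $\mc F(\,\cdot\otimes\omega_{L+D})\le\mu\M$. Altogether,
\begin{equation}\label{eq:dom}
\mc P_0(\,\cdot\otimes\omega_{L+D})\le\M\otimes\tau,\qquad\tau:=\lambda\,\omega_L+\mu\proj*.
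\end{equation}

\emph{The second channel.} Let $t=\tr\tau$ and $t_0=\tr\omega_{L+D}$, so that $t>\mu>t_0$. The processor $\mc P$ first measures whether $Q$ is in $\mc H_{L+D}$ or in $\ket*$. In the first case it applies $\mc P_0$. In the second it applies
\begin{equation}
\frac{\M\otimes\tau-\mc P_0(\,\cdot\otimes\omega_{L+D})}{t-t_0},
\end{equation}
which is trace preserving, and completely positive by Eq.~\eqref{eq:dom}. Then Eq.~\eqref{eq:program} holds with the full-rank states
\begin{equation}
\sigma=\frac{\omega_{L+D}+(t-t_0)\proj*}{t},\qquad\sigma'=\frac\tau t.
\end{equation}

\emph{Cost.} Let $e_L=-\langle g_L|\log\omega_L|g_L\rangle$. Then
\begin{align}
S(\rho\|\sigma)&=\log t+e_{L+D},\\
S(\rho'\|\sigma')&=\log t-h(p)+p\,(e_L-\log\lambda)-(1-p)\log\mu.
\end{align}
As $L\to\infty$, we have $p\to q$ and $e_L\to b/(e^{b\theta}-1)\le1/\theta$, where $b=-2\log s$. The limit of the $1$-cost is thus at most $h(q)+(1-q)(\theta^{-1}+\log\mu)+q\log\lambda$. With $1-q\le-\log q$, this gives Eq.~\eqref{eq:cost}.

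Finally, $\langle g_L|\omega_L^{-\theta}|g_L\rangle=(L+1)/\nu_L$. Dropping the block $\proj*$ of $\rho'$ in Eq.~\eqref{eq:renyi}, we find
\begin{equation}
S_\alpha(\rho\|\sigma)=\log t+\frac1\theta\log\frac{L+D+1}{\nu_{L+D}},\qquad
S_\alpha(\rho'\|\sigma')\ge\log\frac t\lambda+\frac1\theta\log\frac{q(L+1)}{\nu_{L+D}}.
\end{equation}
The difference of the right-hand sides tends to $r$.
\end{proof}

It remains to find good polynomials. We need two known facts. The first is Theorem 1 of Ref.~\cite{WangYang}, obtained independently in Refs.~\cite{GJL,SchmittSutter,ZhuWang}. The second combines Lemmas 2 and 4 of Ref.~\cite{WangYang} and rests on a construction of Gour \cite{GourAEP}.

\begin{theorem}[Continuity and approximation \cite{WangYang,GourAEP}]\label{thm:known}
Let $\M$ have full rank.
\begin{enumerate}
\item[i)] $\lim_{\alpha\downarrow1}S_\alpha^\infty(\N\|\M)=S^\infty(\N\|\M)$.
\item[ii)] Let $\alpha>1$ and $\ell>a:=S_\alpha^\infty(\N\|\M)$. For every $n$ there is an operator $W:A^{\otimes n}\to(B\otimes E)^{\otimes n}$ with $\|W\|_\M^2\le e^{n\ell}$ and $\|V^{\otimes n}-W\|^2\le e^{-n(\alpha-1)(\ell-a)}$.
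\end{enumerate}
\end{theorem}

We pass from many copies to one by complex interpolation, a tool applied to the sandwiched divergences of states in Ref.~\cite{Beigi}. Call a function on the strip $0\le\re w\le1$ \emph{admissible} if it is bounded, continuous, and analytic in the interior.

\begin{lemma}[Analytic dilations]\label{lem:analytic}
Let $\alpha>1$, $\theta=1-1/\alpha$ and $R>S_\alpha^\infty(\N\|\M)$. There is an admissible function $F(w):A\to B\otimes E$ such that, for all real $y$,
\begin{equation}\label{eq:F}
\|F(iy)\|\le1,\qquad\|F(1+iy)\|_\M\le1,\qquad F(\theta)=e^{-\theta R/2}\,V.
\end{equation}
\end{lemma}
\begin{proof}
The complex interpolation norm $\|X\|_{[\theta]}$ is the infimum of $\sup_y\max\{\|F(iy)\|,\|F(1+iy)\|_\M\}$ over admissible $F$ with $F(\theta)=X$. It suffices to show $\|V\|_{[\theta]}\le e^{\theta a/2}$, where $a=S_\alpha^\infty(\N\|\M)$.

By Calder\'on's duality theorem \cite[Section 4.5]{BerghLofstrom}, in finite dimensions the dual of an interpolation norm equals the interpolation norm of the two dual norms. Let $\varphi$ be a linear functional of norm less than one with respect to $\|\cdot\|_{[\theta]}$. There is then an admissible family of functionals $\varphi_w$ with $\varphi_\theta=\varphi$, $|\varphi_{iy}(X)|\le\|X\|$ and $|\varphi_{1+iy}(X)|\le\|X\|_\M$.

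Our two norms are the operator norms of $X$ and of $J_\M^{-1/2}\hat X$, and both of these linear bijections respect tensor products. The dual norms are therefore trace norms, which are multiplicative. So the same boundary bounds hold for $\varphi_w^{\otimes n}$, and the three-lines theorem gives
\begin{equation}\label{eq:threelines}
|\varphi^{\otimes n}(X)|\le\|X\|^{1-\theta}\|X\|_\M^\theta
\end{equation}
for every $X:A^{\otimes n}\to(B\otimes E)^{\otimes n}$.

Let $m=1+\lceil n\log_2\kappa\rceil$. For $0\le j\le m$ choose $W_j$ with
\begin{equation}
\|W_j\|_\M\le2^je^{na/2},\qquad\|V^{\otimes n}-W_j\|\le2^{j(1-\alpha)}.
\end{equation}
We can take $W_0=0$ and $W_m=V^{\otimes n}$, and Theorem~\ref{thm:known} ii) provides the others. The differences $X_j=W_j-W_{j-1}$ sum to $V^{\otimes n}$. They satisfy $\|X_j\|\le2^\alpha2^{j(1-\alpha)}$ and $\|X_j\|_\M\le2^{j+1}e^{na/2}$. As $1-\theta=1/\alpha$, Eq.~\eqref{eq:threelines} yields $|\varphi^{\otimes n}(X_j)|\le4e^{n\theta a/2}$. Hence $|\varphi(V)|^n\le4m\,e^{n\theta a/2}$. Take $n$-th roots, let $n\to\infty$, and take the supremum over $\varphi$.
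\end{proof}

\begin{lemma}[Polynomial dilations]\label{lem:poly}
Let $F$ be admissible and satisfy Eq.~\eqref{eq:F} with $0<\theta<1$ and $R\ge0$. For $0<\eta\le1/2$ put
\begin{equation}
\gamma=\eta^2(1-\theta),\qquad d=\Big\lceil\frac1\gamma\log\frac2{\gamma\eta\theta}\Big\rceil,\qquad\Lambda=(1+\eta^2)\kappa^\eta+5\kappa\eta.
\end{equation}
Then some polynomial $G$ satisfies Eq.~\eqref{eq:G} with
\begin{equation}\label{eq:parameters}
s=e^{-\eta},\qquad\lambda=s^{2d}\Lambda^2,\qquad q=\frac{s^{2\theta d}\,e^{-\theta R}}{(1+5\eta\theta)^2}.
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:poly}. What matters is that $d$ grows only logarithmically as $\theta\to0$.

\begin{proof}[Proof of Theorem \ref{thm:prog}]
Given a program, apply $\mc P^{\otimes n}$ to $\psi\otimes\rho^{\otimes n}$ and to $\psi\otimes\sigma^{\otimes n}$. Data processing gives
\begin{equation}
S_\alpha\big(\N^{\otimes n}(\psi)\|\M^{\otimes n}(\psi)\big)+nS_\alpha(\rho'\|\sigma')\le nS_\alpha(\rho\|\sigma).
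\end{equation}
So no program costs less than $S_\alpha^\infty(\N\|\M)$.

For the other direction, note that $d$ cancels when the parameters \eqref{eq:parameters} are inserted into Lemma~\ref{lem:ladder}:
\begin{equation}\label{eq:r}
r=R+2\log\Lambda+\frac2\theta\log(1+5\eta\theta)\le R+2\log\Lambda+10\eta.
\end{equation}
The right-hand side does not depend on $\theta$ and tends to $R$ as $\eta\to0$. For $\alpha>1$, Lemma~\ref{lem:analytic} allows any $R>S_\alpha^\infty(\N\|\M)$, which proves the claim.

For $\alpha=1$, fix $R>S^\infty(\N\|\M)$ and $\eta$. By Theorem~\ref{thm:known} i), Lemma~\ref{lem:analytic} applies with this $R$ for all small $\theta>0$. As $\theta\to0$, the number $\mu$ is constant and $d=O(\log(1/\theta))$. Hence $1-q=O(\theta\log(1/\theta))$ and $|\log(\mu/\lambda)|=O(\log(1/\theta))$. The last two terms of Eq.~\eqref{eq:cost} therefore vanish in the limit, and the infimum of the $1$-costs is at most the right-hand side of Eq.~\eqref{eq:r}. Now let $\eta\to0$ and $R\downarrow S^\infty(\N\|\M)$.
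\end{proof}

\section{Uniqueness of the free energy of a channel}

We now turn to thermodynamics at inverse temperature $\beta$. An \emph{object} is a pair $(\N,\M)$, where $\N$ describes a device and the full-rank channel $\M$ describes the same device in equilibrium. We define its free energy as
\begin{equation}
\Delta F_\beta(\N,\M):=\beta^{-1}S^\infty(\N\|\M).
\end{equation}
Every full-rank state is a Gibbs state of some Hamiltonian, so for trivial input we recover the objects and the free energy of Ref.~\cite{WGE}. If $\M$ replaces its input by a Gibbs state, no regularization is needed \cite{CMW}, and we recover the channel free energy of Ref.~\cite{Badhani}, where its asymptotic resource theory is developed. We also allow equilibrium processes that thermalize only partially.

\subsection{Batteries and catalysts}

A free operation is a circuit that maps equilibrium to equilibrium. We let it act on one use of the device together with an ordinary quantum system.

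\begin{definition}[Assisted transition]
An \emph{assisted transition} $(\N,\M)\to(\N',\M')$ consists of states $\rho,\sigma$ on a system $Q$, states $\rho',\sigma'$ on a system $Q'$, with $\sigma,\sigma'$ of full rank, and a superchannel $\Theta$ such that
\begin{equation}
\Theta(\N)(\,\cdot\otimes\rho)=\N'\otimes\rho',\qquad\Theta(\M)(\,\cdot\otimes\sigma)=\M'\otimes\sigma'.
\end{equation}
Its \emph{work cost} is $\beta^{-1}[S(\rho\|\sigma)-S(\rho'\|\sigma')]$.
\end{definition}

The auxiliary system is a battery, and work is counted as the free energy it loses. A similar accounting is used for entanglement in Ref.~\cite{Ganardi}. The marginal catalysts of Refs.~\cite{Lostaglio,WGE} are a special case.

\begin{definition}[Marginal-catalytic transition]
An assisted transition is \emph{marginal-catalytic} if $Q'=Q=Q_1\otimes\dots\otimes Q_k$, $\sigma'=\sigma=\bigotimes_i\sigma_i$, $\rho=\bigotimes_i\rho_i$, and the marginal of $\rho'$ on each $Q_i$ is $\rho_i$.
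\end{definition}

\begin{theorem}[Second law for channels]\label{thm:second}
Let $(\N,\M)$ and $(\N',\M')$ be objects, so that $\M$ and $\M'$ have full rank.
\begin{enumerate}
\item[i)] The infimum of the work costs of assisted transitions $(\N,\M)\to(\N',\M')$ equals $\Delta F_\beta(\N',\M')-\Delta F_\beta(\N,\M)$.
\item[ii)] If a marginal-catalytic transition exists, then $\Delta F_\beta(\N,\M)\ge\Delta F_\beta(\N',\M')$. If this inequality is strict and $\N'$ has full rank, then one exists, with $k=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Insert a program for $(\N,\M)$ into the slot of $\Theta$. The result is a program for $(\N',\M')$, whose $1$-cost is that of the inserted program plus $\beta$ times the work cost. Theorem~\ref{thm:prog} then gives the lower bound in i).

For the upper bound, choose $n$ and a full-rank $\psi$ that attain the supremum \eqref{eq:reg} up to $\epsilon$. Let $\xi_j$ and $\zeta_j$ arise from $\psi$ by applying $\N$ and $\M$, respectively, to the first $j$ inputs. Each $\zeta_j$ has full rank, and $S(\xi_0\|\zeta_0)=0$. Hence, for some $j<n$,
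\begin{equation}\label{eq:gain}
S(\xi_{j+1}\|\zeta_{j+1})-S(\xi_j\|\zeta_j)\ge S^\infty(\N\|\M)-\epsilon.
\end{equation}
Let the battery consist of $(\xi_j,\zeta_j)$ and a program for $(\N',\M')$ of $1$-cost at most $S^\infty(\N'\|\M')+\epsilon$. Apply the device to input $j+1$ of the first part, and run the program on the external input. This proves i).

In a marginal-catalytic transition, super-additivity of $S$ makes the work cost non-positive. The first claim of ii) thus follows from i). The second is proved in Appendix~\ref{app:catalyst}.
\end{proof}

\subsection{Free energy as the unique additive monotone}

A function on objects that cannot increase in marginal-catalytic transitions has Property \ref{p:dpi}, as a trivial catalyst shows. If it is additive, it also has Property \ref{p:sup}. Indeed, as observed in Ref.~\cite{WGE}, swapping $\rho_{12}$ with a catalyst in the state $\rho_1\otimes\rho_2$ is marginal-catalytic. Theorems~\ref{thm:main} and \ref{thm:second} now give the following.

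\begin{result}[Uniqueness of channel monotones]
On objects with full-rank equilibrium process, the real-valued additive monotones for marginal-catalytic transitions that are continuous on states are exactly the non-negative multiples of $\Delta F_\beta$.
\end{result}

This remains true if only equilibrium processes that replace their input by a Gibbs state are admitted. The proof of Theorem~\ref{thm:ext} evaluates $f$ only on states and on pairs with second argument $\M^{\otimes n}$ or $\M\otimes\sigma'$, so it never leaves that class.

\section{Discussion and outlook}

For a full-rank reference, additivity and data processing leave no freedom in passing from the relative entropy of states to that of channels. The reason is that $S^\infty$ has two matching descriptions. It is the most relative entropy that one use of the channels can add to a pair of states \cite{FFRS}, and by Theorem~\ref{thm:prog} it is the least that must be spent to reproduce one use exactly. Proposition~\ref{prop:sharp} shows why additivity for \emph{different} pairs is essential: it allows the residual program to be subtracted.

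The programs we construct become large as their cost approaches the optimum. They store a relative entropy of order $1/\theta$ and lose it with a small probability. We have not tried to minimize their dimension.

Two further questions remain. First, for singular $\M$ there is more than one additive extension of $S$, and it would be interesting to describe all of them. Second, the two parts of the catalyst in Theorem~\ref{thm:second} end up correlated with each other. Ref.~\cite{WGE} argues that it is more natural to return the whole catalyst and allow it to be correlated with the system. For states, the free energy governs these transitions as well \cite{Mueller,ShiraishiSagawa}. We do not know whether this extends to channels if the catalyst is a single quantum state that must be returned exactly for every input.

\appendix

\section{Polynomial dilations}\label{app:poly}

We prove Lemma~\ref{lem:poly} by stretching $F$, making it periodic and truncating its Laurent series.

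By Eq.~\eqref{eq:norms} and the three-lines theorem, $\|F(w)\|\le1$ and $\|F(w)\|_\M\le\kappa^{1-\re w}$ on the strip. Let
\begin{equation}
F_1(w)=F\big(\theta+(1-\eta)(w-\theta)\big).
\end{equation}
This function is analytic on an open strip containing $0\le\re w\le w_1$, where $w_1=1+\eta(1-\theta)\le3/2$. It satisfies $\|F_1\|\le1$, $F_1(\theta)=F(\theta)$ and $\|F_1(1+iy)\|_\M\le\kappa^\eta$.

The kernel $u(w)=\big(\sinh(\eta w/2)/(\eta w/2)\big)^2$ obeys
\begin{equation}\label{eq:kernel}
\sum_{n\in\mathbb Z}|u(w+2\pi in/\eta)|=\frac{\sinh(\eta\re w)}{\eta\re w}\le1+(\eta\re w)^2\qquad(0\le\re w\le w_1).
\end{equation}
To check the equality, write $\eta w/2=a+ib$. The $n$-th term is $(\sinh^2a+\sin^2b)/(a^2+(b+\pi n)^2)$. For $a>0$, the partial fraction expansion of $\coth$ gives
\begin{equation}
\sum_n\frac1{a^2+(b+\pi n)^2}=\frac{\re\coth(a+ib)}a=\frac{\sinh2a}{2a\,(\sinh^2a+\sin^2b)}.
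\end{equation}
The case $a=0$, where the sum in Eq.~\eqref{eq:kernel} equals one, follows by continuity.

Define $F_2(w)=\sum_n(uF_1)(w+2\pi in/\eta)$. The series converges locally uniformly, so $F_2$ is analytic, and it has period $2\pi i/\eta$. From Eq.~\eqref{eq:kernel} and $u(\theta)\ge1$ we obtain
\begin{equation}
\|F_2(iy)\|\le1,\quad\|F_2(1+iy)\|_\M\le(1+\eta^2)\kappa^\eta,\quad\|F_2(w_1+iy)\|\le2,\quad\|F_2(\theta)-F(\theta)\|\le\eta\theta.
\end{equation}

Expand $F_2(w)=\sum_{j\in\mathbb Z}C_jz^j$ in $z=e^{-\eta w}$. Cauchy's estimate on $\re w=w_1$ gives $\|C_jz^j\|\le2e^{-|j|\gamma}$ for $j<0$ and $\re w\le1$. The terms with $j<-d$ therefore have total norm at most $2e^{-d\gamma}/\gamma\le\eta\theta$. The series converges uniformly on $0\le\re w\le1$, so for some $d'\ge0$ the terms with $j>d'$ also contribute at most $\eta\theta$ there.

Let $F_3$ be $\sum_{j=-d}^{d'}C_jz^j$ plus the constant that makes $F_3(\theta)=F(\theta)$. This constant has norm at most $3\eta\theta$, so $\|F_3-F_2\|\le5\eta\theta$ on $0\le\re w\le1$. With Eq.~\eqref{eq:norms}, it follows that
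\begin{equation}
\|F_3(iy)\|\le1+5\eta\theta,\qquad\|F_3(1+iy)\|_\M\le\Lambda.
\end{equation}
Then $G(z)=z^dF_3(w)/(1+5\eta\theta)$ is a polynomial in $z$. The lines $\re w=0$ and $\re w=1$ correspond to $|z|=1$ and $|z|=s$, and the point $w=\theta$ to $z=s^\theta$. Hence $G$ satisfies Eq.~\eqref{eq:G} with the parameters \eqref{eq:parameters}.

\section{Exact marginal catalysis}\label{app:catalyst}

We complete the proof of Theorem~\ref{thm:second} ii). By assumption, the transition constructed in part i) can be chosen to have negative work cost.

\emph{Making the battery state full rank.} In Eq.~\eqref{eq:gain} we may replace $\xi_j$ by $(1-\epsilon)\xi_j+\epsilon\zeta_j$, and $\xi_{j+1}$ by its image under the device. The cost changes continuously with $\epsilon$.

Now let $(\mc P,\rho,\sigma,\rho',\sigma')$ be the program for $(\N',\M')$. Both channels have full rank, so they lie in the relative interior of the set of channels. There are thus channels $\mc K_1,\mc K_2$ and strictly positive distributions $\pi,\pi_0$ on $\{1,2\}$ with $\N'=\sum_i\pi(i)\mc K_i$ and $\M'=\sum_i\pi_0(i)\mc K_i$. Enlarge the program space to $Q\oplus\mathbb C^2$. The new processor measures whether the program is in $Q$ or in one of the two new basis states $i$, and applies $\mc P$ or $\mc K_i\otimes\sigma'$ accordingly. For small $\epsilon>0$, the states
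\begin{equation}
\tilde\rho=\big[(1-\epsilon-\epsilon^2)\rho+\epsilon^2\sigma\big]\oplus\epsilon\big[(1+\epsilon)\pi-\epsilon\pi_0\big],\qquad\tilde\sigma=(1-\epsilon)\sigma\oplus\epsilon\pi_0
\end{equation}
have full rank. They form a program for $(\N',\M')$ with residual states $(1-\epsilon-\epsilon^2)\rho'+(\epsilon+\epsilon^2)\sigma'$ and $\sigma'$. Both give the weights $1-\epsilon$ and $\epsilon$ to the two summands, so the cost converges to the original one as $\epsilon\to0$.

From now on, $\rho,\sigma,\rho',\sigma'$ refer to the whole battery. We have an assisted transition in which $\rho$ has full rank and $S(\rho'\|\sigma')>S(\rho\|\sigma)$.

\emph{Recharging.} We use the following theorem of Shiraishi and Sagawa \cite{ShiraishiSagawa}. Let $\omega$ be a full-rank state, let $S(\xi\|\omega)\ge S(\xi'\|\omega)$, and let $\epsilon>0$. Then there are a finite-dimensional system $C$, states $\gamma,\omega_C$ on it with $\omega_C$ of full rank, and a channel that fixes $\omega\otimes\omega_C$ and maps $\xi\otimes\gamma$ to a state whose first marginal is $\epsilon$-close to $\xi'$ and whose second marginal is exactly $\gamma$.

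Call a state $\chi$ on $Q$ \emph{reachable} if there are such $C,\gamma,\omega_C$ and a channel $\mc T$ from $Q'\otimes C$ to $Q\otimes C$ with $\mc T(\sigma'\otimes\omega_C)=\sigma\otimes\omega_C$, for which $\mc T(\rho'\otimes\gamma)$ has marginals exactly $\chi$ and $\gamma$. The reachable states form a convex set: take the product of two catalysts and choose at random which one to use.

Apply the quoted theorem with $\omega=\sigma'\otimes\sigma$, $\xi=\rho'\otimes\sigma$ and $\xi'=\sigma'\otimes\chi$, and then discard $Q'$. This shows that the closure of the reachable set contains every $\chi$ with $S(\chi\|\sigma)\le S(\rho'\|\sigma')$. These states form a neighborhood of $\rho$ among the Hermitian operators of unit trace. A finite-dimensional convex set has the same interior as its closure, so $\rho$ itself is reachable.

Take $Q_1=Q$ and $Q_2=C$, in the state $\rho\otimes\gamma$ and with equilibrium state $\sigma\otimes\omega_C$. Perform the assisted transition and then $\mc T$. The result is $\N'\otimes\mc T(\rho'\otimes\gamma)$, and in equilibrium it is $\M'\otimes\sigma\otimes\omega_C$. This is the required marginal-catalytic transition.

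\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\emph{Parts i)--iii).} Let $V,W$ be Stinespring isometries of $\N,\M$. Let $c(\N,\M)$ be the largest $c\ge0$ such that
\begin{equation}\label{eq:scalar}
V^\dagger(\one_B\otimes K)W=c\,\one_A
\end{equation}
for some contraction $K$ between the environments. It does not depend on the dilations. If $\M$ has full rank, then $V=(\one\otimes K_0)W$ for some $K_0$, so $c\ge1/\|K_0\|>0$. Put $f_0=-2\log c$. By Uhlmann's theorem, $f_0=S_{1/2}$ on states.

A superchannel dilates to isometries placed before and after $V$ and $W$ that do not act on their environments. These preserve Eq.~\eqref{eq:scalar}, so $f_0$ has Property~\ref{p:dpi}. Next, the operators $V^\dagger(\one\otimes K)W$ with $\|K\|\le1$ form a compact convex set that is invariant under multiplication by phases. Separating multiples of $\one$ from it gives
\begin{equation}
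c(\N,\M)=\inf\big\{\|\tr_B(WYV^\dagger)\|_1:\ \tr Y=1\big\},
\end{equation}
where $Y$ is an arbitrary operator on $A$. Product choices of $K$ and of $Y$ show that $c$ is multiplicative. Thus $f_0$ is additive.

Now let $\M(X)=(1-\epsilon)X+\epsilon\tr(X)\one/2$ on a qubit, and $\N(X)=\M(UXU^\dagger)$ with $U=\mathrm{diag}(1,e^{i/10})$. We may take $V=WU$ and $\|W-\one\otimes\ket0\|=O(\sqrt\epsilon)$. Eq.~\eqref{eq:scalar} then says that $cU$ is within $O(\sqrt\epsilon)$ of a multiple of $\one$. Hence $c=O(\sqrt\epsilon)$, and
\begin{equation}
f_0(\N,\M)\ge\log(1/\epsilon)-O(1).
\end{equation}
On the other hand, $\kappa^2=4/\epsilon$, $\|W\|_\M=1$ and $\|U-\one\|\le1/10$. So $G(z)=\frac56W\big(\one+2z(U-\one)\big)$ satisfies Eq.~\eqref{eq:G} with $s=1/\kappa$, $s^\theta=1/2$, $\lambda=1$ and $q=25/36$. By Eq.~\eqref{eq:cost},
\begin{equation}
S^\infty(\N\|\M)\le\Big(\log_2\frac{36}{25}+\frac{11}{18}\Big)\log\kappa+O(1)\le0.6\log(1/\epsilon)+O(1).
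\end{equation}
For small $\epsilon$, we therefore have $f_0(\N,\M)>S^\infty(\N\|\M)$.

The three claims now follow from $S_{1/2}\le S$. The function $\max\{S^\infty,f_0\}$ has Property \ref{p:dpi}, is additive on tensor powers and equals $S$ on states, which proves i). A program for $(\N^{\otimes n},\M^{\otimes n})$ with trivial $Q'$ has $S(\rho\|\sigma)\ge f_0(\rho,\sigma)\ge nf_0(\N,\M)$, which proves ii). Finally, $f_0$ is an additive and monotone extension of $S_{1/2}$ with $f_0(\N,\M)>S^\infty_{1/2}(\N\|\M)$, which proves iii).

\emph{Part iv).} Up to unitary equivalence, the pairs $x=(\N,\M)$ with $\N\le\lambda\M$ for some $\lambda$ form a commutative semigroup under $\otimes$. Let $\Pi$ project onto the support of $J_\M$, and define
\begin{equation}
\delta(x)=\sup_Y\,S\big(\sqrt\tau J_\N\sqrt\tau\,\big\|\,\sqrt\tau J_\M\sqrt\tau\big),\qquad\tau=\Pi(Y\otimes\one_B)\Pi.
\end{equation}
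Here $Y$ ranges over Hermitian operators on $A$ with $\tr Y=1$ and $\tau\ge0$; it need not be positive itself. Both arguments of $S$ are states, and $0\le\delta(x)\le\log\lambda$. Product choices of $Y$ give $\delta(x\otimes y)\ge\delta(x)+\delta(y)$. If $x=(\rho,\sigma)$ is a pair of states, then $x\otimes y$ and $y$ admit the same $Y$, so that
\begin{equation}\label{eq:stateadd}
\delta(x\otimes y)=S(\rho\|\sigma)+\delta(y).
\end{equation}

The function $\delta$ is monotone under superchannels. A superchannel acts on Choi operators as a completely positive map $\Theta$ whose adjoint sends $Y'\otimes\one$ to some $Y\otimes\one$ with $\tr Y=\tr Y'$ \cite{CDP}. It sends operators supported on $\Pi$ to operators supported within $\Theta(J_\M)$. If $Y',\tau'$ are allowed for the processed pair, it follows that $\tau=\Pi\,\Theta^\dagger(\tau')\,\Pi\ge0$. The completely positive map $J\mapsto\sqrt{\tau'}\,\Theta(\Pi J\Pi)\sqrt{\tau'}$ has an adjoint that sends $\one$ to $\tau$. It therefore equals $J\mapsto\sqrt\tau J\sqrt\tau$ followed by a channel, and data processing for $S$ applies.

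If $\N\le\lambda\M$ with $\lambda>1$, then $x$ arises by a superchannel from the classical pair $(1,0)$, $(1/\lambda,1-1/\lambda)$: run $\N$ on the first outcome and $(\lambda\M-\N)/(\lambda-1)$ on the second. With Eq.~\eqref{eq:stateadd}, this gives, for all $y$,
\begin{equation}
\delta(x)\le\delta(x\otimes y)-\delta(y)\le\log\lambda.
\end{equation}
The bounded functions on a commutative semigroup admit a translation-invariant mean \cite{Day}. Let $f(x)$ be the mean of $y\mapsto\delta(x\otimes y)-\delta(y)$. Then $f\ge\delta$, $f$ is monotone, and $f=S$ on states. Additivity follows from invariance and
\begin{equation}
\delta(x\otimes x'\otimes y)-\delta(y)=\big[\delta(x\otimes x'\otimes y)-\delta(x'\otimes y)\big]+\big[\delta(x'\otimes y)-\delta(y)\big].
\end{equation}
Setting $f=\infty$ on all other pairs preserves these properties.

Finally, take Gour's qutrit pair $\N=\mathrm{id}$ and $\M=t\,\mathrm{id}+(1-t)\,U\cdot U^\dagger$, with $U=\mathrm{diag}(1,e^{i\phi},e^{-i\phi})$. For suitable $t$ and $\phi\notin2\pi\mathbb Z$, it has $S^\infty(\N\|\M)<\log(1/t)$ \cite[Eqs.~(4)--(6)]{GourAEP}. Choose $Y=\mathrm{diag}(1-2v,v,v)$ with $v=1/(2-2\cos\phi)$, so that $\tr Y=1$ and $\tr(UY)=0$. The Choi vectors of $\one$ and $U$ span the range of $\Pi$ and are orthonormal for the form defined by $Y\otimes\one$. Hence $\tau\ge0$, and the two states in the definition of $\delta$ are the classical pair $(1,0)$, $(t,1-t)$. Thus $f(\N,\M)\ge\log(1/t)>S^\infty(\N\|\M)$.

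\end{document}
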